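# Local linear estimation of the conditional distribution function in the functional single-index model with unknown index: a sharp condition for the oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benaissa and Chouaf gave the quadratic error and the normal limit of a local linear conditional distribution estimator computed with the true functional index. We treat an unknown index, lying anywhere in a known ball of a Hilbert space. The data are independent, and the link is smooth and nonconstant. The regressor, with mean $\mu$ and covariance $\Gamma$, need not be Gaussian. It satisfies moment and density conditions on its projections, and $\operatorname{tr}\Gamma^p<\infty$ for some $p<1$. The bandwidth is at least $n^{-\gamma}$ with $\gamma<1/4$.

At a fixed curve $x$, the mean square cost of not knowing the index is at most of order $\kappa_n=\langle x-\mu,(I+n\Gamma)^{-1}(x-\mu)\rangle$, up to negligible terms. If $\kappa_n$ is of smaller order than the known-index quadratic error, the expansion of that error holds with the same constants. If moreover the bias does not dominate, the estimator has a Brownian bridge limit. Under an additional local regularity assumption, the condition on $\kappa_n$ is necessary for any estimator to be equivalent to the known-index one uniformly in the index, and the minimax rate is $n^{-4/5}+\kappa_n$. Confidence bands are given as an application.

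**Keywords:** mean squared error, unknown functional index, conditional distribution function, local linear estimation, asymptotic normality, minimax rate.

**2020 Mathematics Subject Classification:** 62G05, 62G20, 62R10

## 1 Introduction

Conditional quantiles, prediction intervals and survival probabilities are all read from the conditional distribution function. When the regressor is a curve, fully nonparametric estimation of this function can be very slow (see Chagny and Roche [8]). The functional local linear method of Barrientos-Marin et al. [5] was adapted to conditional distributions by Demongeot et al. [10]. Hebchi and Chouaf [15] obtained uniform rates, and Ayad et al. [3] treated ergodic data.

The single-index model restores one-dimensional rates by letting the response depend on one projection $\langle\theta,X\rangle$. Kernel estimators of the conditional distribution in this model were studied by Attaoui and Ling [2] and Hamdaoui et al. [14]. Benaissa and Chouaf [6] gave the quadratic error and the normal limit of the local linear estimator. Their estimator is an *oracle*: it is computed with the true $\theta$.

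In finite dimension this does not matter, since Hall and Yao [13] showed that estimating $\theta$ has no first-order effect. Their argument needs $\|\hat\theta-\theta\|=o_P(n^{-2/5})$, which is not available for a general functional index. Such an index has been estimated by cross-validation (Ait-Saïdi et al. [1]), by functional derivatives (Ferraty et al. [12]), by least squares (Chen et al. [9]) and by splines (Jiang et al. [18]). Huang and Wang [17] and, for Gaussian regressors, Balasubramanian et al. [4] obtained optimal global rates for it. In the functional *linear* model, Cai and Hall [7] and Johannes and Schenk [19] showed that the best rate at a fixed curve depends on the regularity of that curve. To our knowledge, none of these works determines when the known-index asymptotics remain attainable with an unknown link and an unknown functional index.

We answer this question under the smoothness, design and bandwidth assumptions of Section 3. We construct an estimator whose mean square distance to the oracle, uniformly in the response, is $O(\kappa_n)$ plus a negligible term. Under one further assumption we show that this order cannot be improved. Our design assumptions are stronger than the small ball conditions of [6], because the data must now identify $\theta$.

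Section 2 defines the estimators. Section 3 contains the assumptions and the results, and the proofs are in Section 4.

## 2 The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. The mean $\mu$ and the covariance operator $\Gamma$ of $X$ are unknown. Write $\langle u,v\rangle_\Gamma=\langle u,\Gamma v\rangle$, and $\|\cdot\|_\Gamma$ for the associated seminorm. We assume
$$\mathbb P(Y\le y\mid X)=F(y|T),\qquad T=\langle\theta,X-\mu\rangle,\qquad\|\theta\|_\Gamma=1 .$$
The last condition only fixes the scale. Given $x\in\mathcal H$, put $t_x=\langle\theta,x-\mu\rangle$. The target is $F(\theta,y,x)=F(y|t_x)$.

Let $K$ be a kernel, $H$ a distribution function, and $H_j(y)=H((y-Y_j)/h_H)$. For $S\subset\{1,\dots,n\}$ and real functions $\ell,\beta$ on $\mathcal H$, define
$$\widehat F_S(\ell,\beta;y)=\frac{\sum_{i,j\in S}W_{ij}H_j(y)}{\sum_{i,j\in S}W_{ij}},\qquad W_{ij}=\beta(X_i)\big(\ell(X_i)-\ell(X_j)\big)K\Big(\frac{\ell(X_i)}{h_K}\Big)K\Big(\frac{\ell(X_j)}{h_K}\Big).$$
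Throughout, a ratio with zero denominator is $0$. The estimator of [6] corresponds to the whole sample and $\ell=\beta=\langle\theta,\cdot-x\rangle$. We denote its truncation to $[0,1]$ by $\widehat F(\theta,y,x)$. Without truncation a local linear estimator may have infinite variance [22].

**Estimation of the index.** We use the constants $L$ and $\rho$ of Section 3, and two disjoint pieces of the sample, each of size $m=\lfloor n/8\rfloor$. Let $\mathcal Y$ be a fixed finite $(4L^2)^{-1}$-net of $[-L,L]$.

*Step 1.* On the first piece, minimize
$$\sum_{y\in\mathcal Y}\sum_i\big(\mathbb 1_{\{Y_i\le y\}}-g_y(\langle u,X_i\rangle)\big)^2$$
over $\|u\|\le L$ and $L$-Lipschitz functions $g_y:\mathbb R\to[0,1]$. Take a measurable $(\hat u,(\hat g_y))$ within $1$ of the infimum. With $\hat\mu,\hat\Gamma$ the empirical mean and covariance of this piece, set
$$\hat\theta=\hat u/\langle\hat u,\hat\Gamma\hat u\rangle^{1/2},\qquad\hat T_i=\langle\hat\theta,X_i-\hat\mu\rangle,\qquad\pi(u)=\langle u,\hat\Gamma\hat\theta\rangle .$$

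*Step 2.* Let $M=2+\lceil16L^2\rho^2\rceil$ and $k=M\lceil n^{1/4}\rceil$. Cut $[-\rho,\rho)$ into consecutive equal intervals $I_1,\dots,I_k$ with midpoints $t_j$. On the second piece, for each $y\in\mathcal Y$, minimize over $(a_j,u_j)_{j\le k}\in(\mathbb R\times\mathcal H)^k$
$$\sum_{j}\sum_{i:\hat T_i\in I_j}\big(\mathbb 1_{\{Y_i\le y\}}-a_j-\langle u_j,X_i\rangle\big)^2+\operatorname{pen}(u),$$
where
$$\operatorname{pen}(u)=\frac1k\sum_{j\le k}\|u_j\|^2+k\sum_{j<k}\|u_{j+1}-u_j\|^2 .$$

*Step 3.* Split $\{1,\dots,k\}$ into $M$ consecutive groups $J$ of equal size. Let $\bar u_{y,J}$ be the average of the fitted slopes over $J$. Choose the pair $(y,J)$ maximizing $|\pi(\bar u_{y,J})|$, and set $\tilde\theta=\bar u_{y,J}/\pi(\bar u_{y,J})$.

**The estimator.** Split the sample into halves $S_1,S_2$. For each half $S$, run Steps 1–3 twice, on four disjoint pieces of the other half. Put
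$$\ell_S(z)=\langle\hat\theta,z-\hat\mu\rangle-\langle\tilde\theta,x-\hat\mu\rangle\ \text{ (first run)},\qquad\beta_S(z)=\langle\tilde\theta,z-x\rangle\ \text{ (second run)}.$$
Our estimator $\widetilde F(y,x)$ is the truncation to $[0,1]$ of
$$\sum_{S\in\{S_1,S_2\}}\frac{|S|}n\,\widehat F_S(\ell_S,\beta_S;y).$$

## 3 Assumptions and main results

Fix $L\ge1$, $\rho>0$, $p\in[1/2,1)$, $\gamma\in(0,1/4)$, constants $(L_q)_{q\ge2}$ and a modulus of continuity $\omega$. We write $\|\cdot\|_{L^q}$ for the $L^q(\mathbb P)$ norm.

**(H1)** The quantities $\|\mu\|$, $\|x\|$, $\|\theta\|$ and $\operatorname{tr}\Gamma^p$ are at most $L$. For all $u\in\mathcal H$ and $q\ge2$, $\|\langle u,X-\mu\rangle\|_{L^q}\le L_q\|u\|_\Gamma$.

**(H2)** $\Gamma$ has rank at least two. For every $\Gamma$-orthonormal pair $u_1,u_2$, the law of $(\langle u_1,X-\mu\rangle,\langle u_2,X-\mu\rangle)$ is at least $1/L$ times Lebesgue measure on the centered disc of radius $2\rho$.

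**(H3)** On $[t_x-1/L,t_x+1/L]$, the variable $T$ has a density $f$ with values in $[1/L,L]$ and modulus of continuity $\omega$.

**(H4)** (i) $F(y|t)$ is $C^2$ on $\mathbb R^2$, and its partial derivatives of orders one and two are bounded by $L$.

(ii) $|F(y_0|s_1)-F(y_0|s_2)|\ge1/L$ for some $|y_0|\le L$ and $s_1,s_2\in[-\rho,\rho]$.

(iii) The second derivatives of $F$ have modulus of continuity $\omega$.

**(H5)** $K$ is a symmetric probability density, Lipschitz on $[-1,1]$ and zero outside. $H$ is the distribution function of a symmetric law with finite variance.

**(H6)** $h_H\to0$, $h_K\to0$ and $h_K\ge n^{-\gamma}$.

**Comments on assumptions.** No smoothness of $\theta$, spacing of eigenvalues or linearity of $\mathbb E[X|T]$ is required, and the link need not be monotone. Conditions like (H2) are used in the learning of halfspaces [11].

For given $\rho$, $x$ and $\theta$, and suitable constants, (H1)–(H3) hold for any Gaussian $X_0$ whose covariance $\Gamma_0$ has rank at least two and $\operatorname{tr}\Gamma_0^p<\infty$. They also hold for $X_0+Z$, where $Z$ is any independent centered element with $\|\langle u,Z\rangle\|_{L^q}\le C_q\|u\|_{\Gamma_0}$ for all $q$. Indeed, the standardized projections are then convolutions with uniformly nondegenerate Gaussian laws.

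We use the notation
$$\|u\|_n^2=\|u\|^2+n\|u\|_\Gamma^2,\qquad\kappa_n(v)=\langle v,(I+n\Gamma)^{-1}v\rangle=\sup_{\|u\|_n\le1}\langle u,v\rangle^2,$$
$$\kappa_n=\kappa_n(x-\mu),\qquad r_n^2=h_K^4+h_H^4+\frac1{nh_K}.$$
Put $m_K=\int u^2K(u)\,du$, $v_K=\int K^2$, and
$$B_K(y)=\frac{m_K}2\,\partial_t^2F(y|t_x),\qquad B_H(y)=\frac12\,\partial_y^2F(y|t_x)\int z^2dH(z).$$
All bounds are for large $n$. In Section 3.1, the positive constants $c,C,C_q$ and the $o(1)$ terms depend only on the fixed quantities above, on $K,H$ and on the bandwidths. They are therefore uniform over the model.

### 3.1 Mean square convergence

**Theorem 1** *Under (H1)–(H6),*
$$\mathbb E\sup_{y\in\mathbb R}\big|\widetilde F(y,x)-\widehat F(\theta,y,x)\big|^2\le C\kappa_n+o(r_n^2).\tag{1}$$
*If $\kappa_n=o(r_n^2)$, then uniformly in $y$,*
$$\mathbb E\big[\widetilde F(y,x)-F(\theta,y,x)\big]^2=\big(B_K(y)h_K^2+B_H(y)h_H^2\big)^2+\frac{v_KF(\theta,y,x)(1-F(\theta,y,x))}{nh_Kf(t_x)}+o(r_n^2).\tag{2}$$
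*For any size of $\kappa_n$, and even without (H4)(iii),*
$$\mathbb E\sup_y\big|\widetilde F(y,x)-F(\theta,y,x)\big|^2\le C(r_n^2+\kappa_n).\tag{3}$$

Under (H3) the small ball probability of [6] is asymptotic to $2h_Kf(t_x)$. So (2) has the bias and variance constants of Theorem 1 in [6]. It also contains the cross term $2B_KB_Hh_K^2h_H^2$, which is omitted there but is not negligible in general.

The proof uses four lemmas, all under (H1)–(H6). Call an event *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. Write $\xi=O_*(b_n)$ if there is an overwhelming event $\Omega$ with $\|\xi\mathbb 1_\Omega\|_{L^q}\le C_qb_n$ for all $q$. Such bounds can be added and multiplied. For each $\epsilon>0$ they imply $|\xi|\le n^\epsilon b_n$ on an overwhelming event.

**Lemma 1** *On an overwhelming event, $\|\hat\theta\|\le C$. There is a sign $\sigma$, determined by the first piece and the model, such that $\|\sigma\hat\theta-\theta\|_\Gamma=O_*(n^{-1/4})$ and*
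$$\|\hat\mu-\mu\|+\|\hat\Gamma-\Gamma\|+\big|\|\hat\theta\|_\Gamma-1\big|+|\sigma\pi(\theta)-1|=O_*(n^{-1/2}).$$

Decompose $u=\chi(u)\hat\theta+Pu$, where $\chi(u)=\langle u,\hat\theta\rangle_\Gamma/\|\hat\theta\|_\Gamma^2$, and put
$$[u]^2=\|u\|^2+n\|Pu\|_\Gamma^2+\sqrt n\,\chi(u)^2 .$$
For $\phi=(a_j,u_j)_{j\le k}$, let $\phi(X_i)=\sum_j\mathbb 1_{\{\hat T_i\in I_j\}}(a_j+\langle u_j,X_i\rangle)$. Let $\widehat Q(\phi)=\sum_i\phi(X_i)^2+\operatorname{pen}(u)$, the sum running over the second piece.

**Lemma 2** *On an overwhelming event, $\widehat Q^{1/2}$ is an equivalent Hilbert norm on $(\mathbb R\times\mathcal H)^k$, and $\widehat Q(\phi)\ge ck^{-1}\sum_j[u_j]^2$ for all $\phi$.*

**Lemma 3** *With the same event and constants for all $v\in\mathcal H$,*
$$\langle\sigma\tilde\theta-\theta,v\rangle=O_*\big(\kappa_n(v)^{1/2}\big).$$
*Moreover $\langle\sigma\tilde\theta-\theta,\hat\mu-\mu\rangle=O_*(n^{-1/2})$.*

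Let $G(y|t)=\int F(y-h_Hz|t)\,dH(z)$, so that $\varepsilon_i(y)=H_i(y)-G(y|T_i)$ is centered given $X_i$. Define
$$\Lambda_S(y)=F(y|t_x)+B_K(y)h_K^2+B_H(y)h_H^2+\frac1{|S|h_Kf(t_x)}\sum_{i\in S}K\Big(\frac{T_i-t_x}{h_K}\Big)\varepsilon_i(y).$$
We write $\Lambda$ when $S$ is the whole sample.

**Lemma 4** *Let $|S|\ge n/3$. Suppose that $(\delta',d')\in\mathcal H\times\mathbb R$, $\delta''\in\mathcal H$ and the observations in $S$ are mutually independent. Put*
$$d''=\langle\delta'',x-\mu\rangle,\qquad\ell(z)=\langle\theta+\delta',z-\mu\rangle-t_x-d',\qquad\beta(z)=\langle\theta+\delta'',z-x\rangle .$$
*Assume, for some $0\le\nu_n\le C$ and all $q$ and $v$, that*
$$\big\|\|\delta'\|_\Gamma\big\|_{L^q}\le C_qn^{-1/4},\qquad\|\langle\delta'',v\rangle\|_{L^q}\le C_q\kappa_n(v)^{1/2},\qquad\big\||d'|+|d''|\big\|_{L^q}\le C_q\nu_n .$$
*Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C(\nu_n^4+n^{-2})$ such that*
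$$\Big\|\mathbb 1_{\mathcal E}\sup_y\big|\widehat F_S(\ell,\beta;y)-\Lambda_S(y)-\partial_tF(y|t_x)\,d''\big|\Big\|_{L^2}\le o(1)(r_n+\nu_n)+C\nu_n^2 .$$
*If $d'=d''$, then $\widehat F_S(\ell,\beta;y)\in[0,1]$ on $\mathcal E$. Without (H4)(iii), the same holds with $C$ in place of $o(1)$.*

**Comments.** Lemma 3 is the central step. It says that one estimator recovers every linear functional of $\theta$ with the accuracy that ridge regression has in a linear model.

Refining an index by averaging slopes fitted in thin slices is an idea of Hristache et al. [16] in finite dimension (see also [12]). Here a slice may contain too few curves for a functional regression, and the second term of the penalty lets neighboring slices share information.

Estimating two nuisance quantities on separate subsamples follows Newey and Robins [20]. In $W_{ij}$, the function $\ell$ acts as an instrument for $\beta$. The error of the second run then enters the weight equations only linearly, and Lemma 3 controls it.

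### 3.2 Asymptotic normality

In this subsection the model and $x$ are fixed, and $\mathbb B$ is a standard Brownian bridge.

**Theorem 2** *Assume (H1)–(H6), $nh_K\kappa_n\to0$ and $nh_K(h_K^4+h_H^4)=O(1)$. Then, in $\ell^\infty(\mathbb R)$,*
$$\sqrt{nh_K}\,\big(\widetilde F(\cdot,x)-F(\theta,\cdot,x)-B_Kh_K^2-B_Hh_H^2\big)\xrightarrow{D}\sqrt{v_K/f(t_x)}\;\mathbb B\big(F(\theta,\cdot,x)\big).\tag{4}$$

At a single $y$, this is the normal law obtained in [6] with $\theta$ known. The proof combines Theorem 1 with the next lemma.

**Lemma 5** *Under (H1)–(H6), the convergence (4) holds with $\Lambda$ in place of $\widetilde F(\cdot,x)$.*

For confidence bands, let $\bar X,\Gamma_n$ be the empirical mean and covariance of the whole sample, and put
$$\hat\kappa_n=\langle x-\bar X,(I+n\Gamma_n)^{-1}(x-\bar X)\rangle,\qquad N_K=\sum_{S\in\{S_1,S_2\}}\sum_{i\in S}K(\ell_S(X_i)/h_K).$$
Let $q_\alpha$ be the $(1-\alpha)$ quantile of $\sup|\mathbb B|$.

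**Corollary 1** *Assume (H1)–(H6), $\kappa_n\to0$ and $nh_K(h_K^4+h_H^4)\to0$. Let $b_n\to\infty$ with $b_n\le\log n$. The band*
$$\widetilde F(y,x)\pm\Big(q_\alpha\sqrt{v_K/N_K}+b_n\sqrt{\hat\kappa_n}\Big),\qquad y\in\mathbb R,$$
*contains the whole function $F(\theta,\cdot,x)$ with probability at least $1-\alpha-o(1)$. Its width is $O_P((nh_K)^{-1/2}+b_n\kappa_n^{1/2})$. If $b_n^2nh_K\kappa_n\to0$, its coverage tends to $1-\alpha$.*

### 3.3 Optimality

Fix the law of $X$, the curve $x$ and a point $y$. The lower bounds need a regular model inside the class.

**(H7)** There are $\theta_0$ with $\|\theta_0\|_\Gamma=1$, $\epsilon_0>0$ and a link $F_0$ such that:

(i) (H1)–(H3) hold for all $\theta$ in $\Theta=\{\theta:\|\theta\|_\Gamma=1,\ \|\theta-\theta_0\|\le\epsilon_0\}$;

(ii) $F_0$ satisfies (H4) with $L/2$ in place of $L$, and $\partial_tF_0(y|\langle\theta_0,x-\mu\rangle)\neq0$;

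(iii) the Hellinger distance between $F_0(\cdot|s)$ and $F_0(\cdot|t)$ is at most $L|s-t|$ for all $s,t$.

For the designs given after (H6), this holds with $F_0(\cdot|t)=\mathcal N(t,1)$ and suitable constants. Let $\mathcal P$ be the set of pairs $(\theta,F)$ satisfying (H1)–(H3) and (H4)(i),(ii).

**Theorem 3** *Assume (H5)–(H7).*

*(a) There exist estimators $\check F_n$ with*
$$\sup_{\theta\in\Theta}\mathbb E_{\theta,F_0}\big[\check F_n-\widehat F(\theta,y,x)\big]^2=o(r_n^2)$$
*if and only if $\kappa_n=o(r_n^2)$. Necessity holds even if $F_0$ and the law of $X$ are known.*

*(b) With the infimum taken over all estimators,*
$$\inf_{\check F_n}\ \sup_{(\theta,F)\in\mathcal P}\mathbb E\big[\check F_n-F(\theta,y,x)\big]^2\asymp n^{-4/5}+\kappa_n .$$
*The estimator $\widetilde F$ with $h_K=h_H=n^{-1/5}$ attains this rate without knowledge of $\Gamma$ or $\kappa_n$.*

### Discussion of the results

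Take $h_K\asymp h_H\asymp n^{-1/5}$, so that the condition reads $\kappa_n=o(n^{-4/5})$. Let $(e_l)$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_l\ge0$. If $x-\mu=\Gamma^{2/5}v$ for some $v\in\mathcal H$, then by dominated convergence
$$n^{4/5}\kappa_n=\sum_l\frac{(n\lambda_l)^{4/5}}{1+n\lambda_l}\langle v,e_l\rangle^2\longrightarrow0 .$$
If $\operatorname{tr}\Gamma^{1/5}<\infty$, almost every realization of $X$ is such a curve.

For Brownian motion in $L^2[0,1]$ we have $\lambda_l\asymp l^{-2}$. If $|\langle x,e_l\rangle|\asymp l^{-b}$ with $1/2<b<3/2$, then $\kappa_n\asymp n^{1/2-b}$, and the condition holds exactly when $b>13/10$. For $b=1$, the decay of a Brownian path, the minimax rate is $n^{-1/2}$. At such curves the known-index rate $n^{-4/5}$ cannot be attained uniformly in $\theta$.

**Remark 1** *Smoothness of the index can be exploited. If $\theta=A\theta'$ for a known bounded self-adjoint operator $A$ and $\|\theta'\|\le L$, apply the results to $AX$ and $Ax$. Then $\Gamma$ and $x-\mu$ are replaced in $\kappa_n$ by $A\Gamma A$ and $A(x-\mu)$.*

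**Remark 2** *The procedure uses $L$ and $\rho$. Step 1 is nonconvex, and we make no claim about its computational cost. When $nh_K\kappa_n\not\to0$, we do not obtain a limit law.*

## 4 Appendix

We write $h=h_K$. By (H6), $nh\ge n^{3/4}$ and $nh^3\ge n^{1/4}$. Two facts are used repeatedly.

**(A)** If the numbers $c_i$ are fixed given the covariates, then conditionally on the covariates
$$\mathbb E\sup_y\Big|\sum_ic_i\varepsilon_i(y)\Big|^2\le16\sum_ic_i^2 .$$
Indeed, $\varepsilon_i$ is an average of translates of $\mathbb 1_{\{Y_i\le\cdot\}}-F(\cdot|T_i)$, so it suffices to treat these. Symmetrize, order the $Y_i$, and apply Doob's inequality to the partial sums.

**(B)** Let $z_1,\dots,z_N$, $N\le n$, be i.i.d. in a separable Hilbert space. Suppose that $\|N\mathbb E\,z_1\otimes z_1\|\le1$ and $\big\|\|z_1\|^2\big\|_{L^q}\le C_qn^{p-1}$ for all $q$. Then, on an overwhelming event,
$$\Big\|\sum_iz_i\otimes z_i-N\mathbb E\,z_1\otimes z_1\Big\|\le1/3 .$$

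To see this, we use Lemma 1 of Oliveira [21], which is valid in separable Hilbert spaces. For i.i.d. vectors with $\|\xi_i\|\le R$ and $\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$, it states that
$$\mathbb P\Big(\Big\|\frac1N\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|\ge t\Big)\le(2N)^2\exp\Big(-\frac{Nt^2}{16R^2+8R^2t}\Big).$$
Take $t=1/4$ and $\xi_i=\sqrt N z_i\mathbb 1\{\|z_i\|^2\le n^{(p-1)/2}\}$. By the moment bounds, no $z_i$ is truncated on an overwhelming event, and truncation changes $N\mathbb E\,z_1\otimes z_1$ by $o(1)$.

**Proof of Theorem 1.** Apply Lemma 4 to the whole sample with $\delta'=\delta''=0$, $d'=0$ and $\nu_n=0$. On $\mathcal E$ no truncation occurs. Since $\mathbb P(\mathcal E^c)\le Cn^{-2}$ and $|\Lambda|\le C/h$,
$$\mathbb E\sup_y|\widehat F(\theta,y,x)-\Lambda(y)|^2=o(r_n^2).\tag{5}$$

Now fix a half $S$. Changing the sign of $\ell_S$ or of $\beta_S$ does not change $\widehat F_S$. Multiplied by the signs of their respective runs, these functions have the form required in Lemma 4. The second run gives $\delta''=\sigma\tilde\theta-\theta$. The first gives
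$$\delta'=\sigma\hat\theta-\theta,\qquad d'=\langle\sigma\tilde\theta-\theta,x-\hat\mu\rangle+\langle\sigma\hat\theta-\theta,\hat\mu-\mu\rangle .$$
Set these variables to zero outside the overwhelming events of Lemmas 1 and 3. Each event depends only on its own run, so independence is preserved. The hypotheses of Lemma 4 then hold with $\nu_n=\kappa_n^{1/2}+n^{-1/2}$.

We have $\sum_S(|S|/n)\Lambda_S=\Lambda$. Truncation to $[0,1]$ can only bring a number closer to $\widehat F(\theta,y,x)$. On the exceptional events the difference in (1) is at most $1$. Hence Lemma 4 and (5) bound the left side of (1) by $C\nu_n^2+o(r_n^2)$. This proves (1), because $1/n=o(r_n^2)$.

By (H4)(i), $\mathbb E\big[|H_1(y)-\mathbb 1_{\{Y_1\le y\}}|\,\big|\,X_1\big]\le Ch_H$. Together with (H3) this gives, uniformly in $y,y'$,
$$\frac1h\mathbb E\Big[K^2\Big(\frac{T_1-t_x}h\Big)\varepsilon_1(y)\varepsilon_1(y')\Big]=v_Kf(t_x)\big\{F(y\wedge y'|t_x)-F(y|t_x)F(y'|t_x)\big\}+o(1).\tag{6}$$
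So $\Lambda$ satisfies (2). By (1) and (5), so does $\widetilde F$ when $\kappa_n=o(r_n^2)$.

Finally, (A) gives $\mathbb E\sup_y|\Lambda(y)-F(y|t_x)|^2\le Cr_n^2$, and (3) follows. The proofs of Lemmas 1–3 do not use (H4)(iii). Without it, (1) and (5) hold with $O(r_n^2)$ in place of $o(r_n^2)$, which suffices for (3). ∎

**Proof of Lemma 1.** By (H1) and Minkowski's inequality, $\big\|\|X-\mu\|^2\big\|_{L^q}\le L_{2q}^2\operatorname{tr}\Gamma$. The bounds on $\hat\mu$ and $\hat\Gamma$ follow from the Marcinkiewicz–Zygmund inequality in $\mathcal H$ and in the space of Hilbert–Schmidt operators.

*Prediction error.* Let $P_m$ be the empirical law of the first piece and $R=1+(P_m\|X\|^4)^{1/4}$. For $\epsilon\in(0,1)$ we cover the functions $g(\langle u,\cdot\rangle)$ of Step 1 in $L^2(P_m)$.

The span of $\mu$ and of the $e_l$ with $\lambda_l>\epsilon^2$ has dimension at most $1+L\epsilon^{-2p}$. The component of $u$ in this span therefore contributes $\epsilon$-entropy at most $C\epsilon^{-2p}\log(1+2LR/\epsilon)$.

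The projection $X^\perp$ of $X$ on the orthogonal complement satisfies $\mathbb E\|X^\perp\|^2\le L\epsilon^{2-2p}$. By Sudakov's inequality, the other component of $u$ contributes at most $C\epsilon^{-2}P_m\|X^\perp\|^2$.

All but a fraction $\epsilon^2$ of the points have $\|X_i\|\le R\epsilon^{-1/2}$. So it suffices to cover the links uniformly on $[-2LR\epsilon^{-1/2},2LR\epsilon^{-1/2}]$, which contributes at most $CR\epsilon^{-3/2}$.

The expected entropy at scale $C\epsilon$ is thus at most $C(\epsilon^{-2p}\log(2/\epsilon)+\epsilon^{-3/2})$. Its square root is integrable on $(0,1)$, since $p<1$. The squared loss is bounded and Lipschitz on $[0,1]$. By symmetrization, Dudley's bound and the bounded differences inequality, the criterion divided by $m$ deviates from its mean by $O_*(n^{-1/2})$, uniformly. The true model is among the candidates. Hence, for each $y\in\mathcal Y$,
$$\mathbb E_X\big[\hat g_y(\langle\hat u,X\rangle)-F(y|T)\big]^2=O_*(n^{-1/2}),\tag{7}$$
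where $\mathbb E_X$ integrates over an independent $X$.

*Identification.* By (H4)(i),(ii), some $y_*\in\mathcal Y$ has $|F(y_*|s_1)-F(y_*|s_2)|\ge1/(2L)$. So $g=F(y_*|\cdot)$ satisfies $|g'(t_*)|\ge1/(4L\rho)$ at some $t_*\in[-\rho,\rho]$. Put $\eta=2\rho/M\le\rho$ and $c_0=1/(8L\rho)$. Since $L\eta\le c_0$,
$$g'\text{ has constant sign and }|g'|\ge c_0\ \text{ on }[t_*-\eta,t_*+\eta].\tag{8}$$

Let $(\xi_1,\xi_2)$ be a pair of projections as in (H2), with $T=\xi_1\cos\vartheta+\xi_2\sin\vartheta$. Consider the axis-parallel square of side $\eta$ centered at $t_*(\cos\vartheta,\sin\vartheta)$. It lies in the disc of (H2), and $|T-t_*|\le\eta$ on it. Along each vertical segment of the square, $g(T)$ is monotone with slope at least $c_0|\sin\vartheta|$ in absolute value. Therefore, for every measurable $\psi$,
$$\mathbb E[g(T)-\psi(\xi_1)]^2\ge\frac{c_0^2\eta^4}{12L}\sin^2\vartheta .\tag{9}$$

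Taking $\vartheta=\pi/2$ and $\psi$ constant gives $\operatorname{Var}g(T)\ge c$. The standard deviation of $\hat g_{y_*}(\langle\hat u,X\rangle)$ is at most $L\|\hat u\|_\Gamma$. So (7) yields $\|\hat u\|_\Gamma\ge c$ on an overwhelming event. It follows that $\|\hat\theta\|\le C$ on an overwhelming event, and that $\|\hat\theta\|_\Gamma=1+O_*(n^{-1/2})$.

Now take $\xi_1=\langle\hat u,X-\mu\rangle/\|\hat u\|_\Gamma$, and let $\sigma$ be the sign of $\cos\vartheta$. By (7) and (9),
$$1-|\cos\vartheta|\le\sin^2\vartheta=O_*(n^{-1/2}).$$
Since $\langle\theta,\hat\theta\rangle_\Gamma=\|\hat\theta\|_\Gamma\cos\vartheta$, the remaining bounds follow. ∎

**Proof of Lemma 2.** Condition on the first piece. We work on the overwhelming event where $\|\hat\theta\|\le C$ and both $\|\hat\mu-\mu\|$ and $|\|\hat\theta\|_\Gamma-1|$ are at most $n^{-1/4}$. There, $P$ has operator norm at most $C$. Put $Q(\phi)=m\mathbb E\phi(X)^2+\operatorname{pen}(u)$.

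On $\{\hat T\in I_j\}$ we can write, for a constant $\bar a_j$,
$$\phi(X)=\bar a_j+\chi(u_j)(\hat T-t_j)+\langle Pu_j,X-\mu\rangle .\tag{10}$$
The last term equals $\|Pu_j\|_\Gamma\,\xi$ almost surely, where $\xi$ is a standardized projection uncorrelated with $\hat T$. By (H2), the law of $(\hat T,\xi)$ is at least $c$ times Lebesgue measure on $[-\rho,\rho]^2$. The three terms of (10) are orthogonal for Lebesgue measure on $I_j\times[-\rho,\rho]$. Hence
$$Q(\phi)\ge\frac{cn}k\sum_j\Big(\bar a_j^2+\frac{\chi(u_j)^2}{k^2}+\|Pu_j\|_\Gamma^2\Big)+\operatorname{pen}(u).\tag{11}$$
Since $n/k^2\asymp\sqrt n$, both claims hold for $Q$. It remains to compare $\widehat Q$ with $Q$.

For real $b_1,\dots,b_k$, put $N_0=k^{-1}\sum b_j^2$ and $N_1=k\sum(b_{j+1}-b_j)^2$. Then
$$\max_jb_j^2\le N_0+\sum_j|b_{j+1}^2-b_j^2|\le N_0+2\sqrt{N_0N_1}.$$
So $s\max_jb_j^2\le2(s^2N_0+N_1)$ for every $s\ge1$. Apply this to $b_j=\langle Pu_j,e_l\rangle$ with $s=s_l=(1+n\lambda_l)^{1/2}$, and sum over $l$. By (11), for every $j$,
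$$\sum_ls_l\langle Pu_j,e_l\rangle^2\le CQ(\phi).$$
The Cauchy–Schwarz inequality, (10) and (11) now give
$$\phi(X)^2\le CQ(\phi)\Big(\frac kn+\Xi\Big),\qquad\Xi=\sum_l\frac{\langle X-\mu,e_l\rangle^2}{s_l}.$$
As $p\ge1/2$, we have $s_l\ge(n\lambda_l)^{1-p}$. Thus $\|\Xi\|_{L^q}\le L_{2q}^2Ln^{p-1}$ by (H1). Also $k/n\le Cn^{p-1}$.

In the Hilbert space with squared norm $Q$, let $z_i$ represent the functional $\phi\mapsto\phi(X_i)$. We have just proved the moment condition of (B), and $\|m\mathbb E\,z_1\otimes z_1\|\le1$ by the definition of $Q$. Hence, on an overwhelming event, $|\widehat Q(\phi)-Q(\phi)|\le Q(\phi)/3$ for all $\phi$. ∎

**Proof of Lemma 3.** *The slice regressions.* Fix $y\in\mathcal Y$, and let $\hat\phi$ be the minimizer in Step 2. Let $\phi^*$ have slopes $u_j^*=\partial_tF(y|\sigma t_j)\,\theta$, and intercepts such that
$$\phi^*(X)=F(y|\sigma t_j)+\partial_tF(y|\sigma t_j)(T-\sigma t_j)\quad\text{on }\{\hat T\in I_j\}.$$
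By (H4)(i), $\operatorname{pen}(u^*)\le C$.

For $\hat T_i\in I_j$, write $\mathbb 1_{\{Y_i\le y\}}=\phi^*(X_i)+R_i+\epsilon_i$, where $\epsilon_i=\mathbb 1_{\{Y_i\le y\}}-F(y|T_i)$. For the other $i$ put $R_i=\epsilon_i=0$. Taylor's formula gives
$$|R_i|\le C\big(k^{-2}+(T_i-\sigma\hat T_i)^2\big).$$
By Lemma 1 and (H1), applied conditionally on the first piece, $T_i-\sigma\hat T_i=O_*(n^{-1/4})$. Hence $\sum_iR_i^2=O_*(1)$.

Using the same symbols for the associated bilinear forms, the normal equations are
$$\widehat Q(\hat\phi-\phi^*,\phi)=\sum_i(\epsilon_i+R_i)\phi(X_i)-\operatorname{pen}(u^*,u)\quad\text{for all }\phi .\tag{12}$$

Fix a group $J$. Let $A_{y,J}$ be the average of $\partial_tF(y|\sigma t_j)$ over $j\in J$, and put $\Delta=\bar u_{y,J}-A_{y,J}\theta$. Let $\psi$ be a linear functional on $\mathcal H$, depending only on the first piece, with $|\psi(u)|\le[u]$ for all $u$.

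By Lemma 2, the functional $\phi\mapsto|J|^{-1}\sum_{j\in J}\psi(u_j)$ equals $\widehat Q(\cdot,\phi_\psi)$ for some $\phi_\psi$ with $\widehat Q(\phi_\psi)\le C$. This element does not depend on the responses of the second piece. Take $\phi=\phi_\psi$ in (12), so that the left side is $\psi(\Delta)$. Given the first piece and the covariates, Hoeffding's inequality bounds all moments of $\sum\epsilon_i\phi_\psi(X_i)$. The other two terms are $O_*(1)$ by the Cauchy–Schwarz inequality. Thus
$$\psi(\Delta)=O_*(1),\tag{13}$$
with an event and constants that do not depend on $\psi$. The number of pairs $(y,J)$ is bounded, so (13) also holds for the selected pair.

*Normalization.* We have $\pi(u)=\chi(u)\|\hat\theta\|_\Gamma^2+\langle u,(\hat\Gamma-\Gamma)\hat\theta\rangle$. By Lemma 1, uniformly in $u$,
$$|\pi(u)|\le O_*(n^{-1/4})\,[u],\qquad|\pi(u)|\le O_*(n^{-1/2})\,\|u\|_n .\tag{14}$$
By (13) and the first bound, $\pi(\bar u_{y,J})=\sigma A_{y,J}+O_*(n^{-1/4})$. Each group covers an interval of length $\eta$, so (8) gives $\max_{y,J}|A_{y,J}|\ge c_0$. The selected average $\bar u$ therefore satisfies $|\pi(\bar u)|\ge c_0/2$ on an overwhelming event.

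Let $\Pi u=u-\pi(u)\theta/\pi(\theta)$. Since $\Pi\theta=0$,
$$\tilde\theta-\sigma\theta=\frac{\Pi\Delta}{\pi(\bar u)}+\Big(\frac1{\pi(\theta)}-\sigma\Big)\theta .\tag{15}$$
As $\|\theta\|_n\le C\sqrt n$, the last term has $\|\cdot\|_n$-norm $O_*(1)$. For the same reason, the second bound in (14) gives $\|\Pi u\|_n\le O_*(1)\|u\|_n$.

Next, $\Pi u=\Pi\big(Pu+\chi(u)(\hat\theta-\sigma\theta)\big)$, and
$$\|Pu\|_n\le C[u],\qquad|\chi(u)|\le n^{-1/4}[u],\qquad\|\hat\theta-\sigma\theta\|_n=O_*(n^{1/4}).$$
Hence $|\langle\Pi u,v\rangle|\le B\,\kappa_n(v)^{1/2}[u]$ for all $u,v$, where $B=O_*(1)$ is positive and depends only on the first piece.

For $v\ne0$, apply (13) to $\psi(u)=\langle\Pi u,v\rangle/(B\kappa_n(v)^{1/2})$ and use (15). This proves the first claim. The argument allows $v$ to depend on the first piece. Taking $v=\hat\mu-\mu$ and using $\kappa_n(v)\le\|v\|^2$ proves the second. ∎

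**Proof of Lemma 4.** Let $N=|S|$ and $\tau=n^{(\gamma-1/4)/2}$, so that $n^{-1/4}\le h\tau^2$. The event that $\|\delta'\|_\Gamma>h\tau^{3/2}$ or $|d'|>1/(2L)$ has probability at most $C(\nu_n^4+n^{-2})$. We exclude it from $\mathcal E$ and set $(\delta',d')=0$ on it. Put
$$t'=t_x+d',\qquad d=|d'|+|d''|,\qquad\zeta=(d''-d')/h,$$
$$U_i=\ell(X_i)/h,\qquad V_i=(T_i-t')/h,\qquad K_i=K(U_i),\qquad D_i=\langle\delta'',X_i-\mu\rangle .$$
Then $\beta(X_i)=hV_i+D_i-h\zeta$.

*Kernel moments.* Condition on $(\delta',d')$. We have $U_i-V_i=\langle\delta',X_i-\mu\rangle/h$, so by (H1), $\max_i|U_i-V_i|\le\tau$ on an overwhelming event. By (H3), $V_i$ has density $h(f(t')+o(1))$ on $[-2,2]$. Hence $\mathbb P(|U_i|\le1)\le Ch$.

The functions $u^jK(u)$ are Lipschitz apart from possible jumps at $\pm1$. Therefore, for $0\le j\le3$,
$$\mathbb E|U_i^jK_i-V_i^jK(V_i)|\le Ch\tau,\qquad\mathbb E\Big|K_i-K\Big(\frac{T_i-t_x}h\Big)\Big|^2\le Ch\Big(\tau+\frac{|d'|}h\Big).\tag{16}$$
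When $|d'|>h$, the second bound holds because each kernel has second moment $O(h)$. By Bernstein's inequality, on an overwhelming event,
$$M_j:=\frac1{Nh}\sum_iK_iU_i^j=f(t')\int u^jK(u)\,du+o(1),\qquad0\le j\le3 .\tag{17}$$

*Effect of $\delta''$.* Let $Z_j=(Nh)^{-1}\sum_iK_iU_i^jD_i$ for $j=0,1$. We claim that
$$\|Z_j\|_{L^q}=o\big((nh)^{-1/2}\big)\quad\text{for each }q\ge4 .\tag{18}$$
Given $(\delta',d',\delta'')$, the mean of $Z_j$ is $\langle\delta'',v_j\rangle$, where
$$v_j=h^{-1}\mathbb E\big[K_iU_i^j(X_i-\mu)\mid\delta',d'\big].$$
Hölder's inequality and (H1) give $|\langle u,v_j\rangle|\le Ch^{-1/4}\|u\|_\Gamma$, so $\kappa_n(v_j)\le Ch^{-1/2}/n$. Since $v_j$ is independent of $\delta''$, the conditional mean has $L^q$ norm at most $C_qh^{1/4}(nh)^{-1/2}$.

For any fixed $r>2$, Hölder's inequality bounds the conditional $L^2$ norm of $K_iU_i^jD_i$ by $Ch^{1/2-1/r}\|\delta''\|_\Gamma$. Its conditional $L^q$ norm is at most $C_q\|\delta''\|_\Gamma$. By Rosenthal's inequality and $n^{1/q}\le(nh)^{1/2}$, the centered part of $Z_j$ has conditional $L^q$ norm at most $C_q(nh)^{-1/2}h^{-1/r}\|\delta''\|_\Gamma$. Finally,
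$$\big\|\|\delta''\|_\Gamma^2\big\|_{L^q}\le C_q\sum_l\frac{\lambda_l}{1+n\lambda_l}\le C_qn^{p-1}.$$
Choosing $r>2\gamma/(1-p)$ proves (18). In particular, $|Z_j|/h\le n^{-1/16}$ on an overwhelming event.

Let $\mathcal E$ be the intersection of the events retained so far. It does not involve the responses in $S$.

*The weights.* On $\mathcal E$, for $j=0,1$,
$$M_j':=\frac1{Nh}\sum_iK_iU_i^j\Big(V_i+\frac{D_i}h\Big)=M_{j+1}+o(1).$$
Direct calculation gives $\sum_{i,j}W_{ij}=N^2h^4(M_0M_1'-M_1M_0')$, which is positive by (17). Thus $\widehat F_S=\sum_iw_iH_i(y)$, with weights of the form $w_i=(Nh)^{-1}K_i(\alpha_0+\alpha_1U_i)$.

We have $\sum w_i=1$. Also $\sum w_i\beta(X_i)=0$, because $W_{ij}\beta(X_j)$ is antisymmetric in $(i,j)$. These two equations read
$$\alpha_0M_0+\alpha_1M_1=1,\qquad\alpha_0M_0'+\alpha_1M_1'=\zeta .$$
Their matrix is $f(t')\operatorname{diag}(1,m_K)+o(1)$. If $\zeta=0$, then $\alpha_0\ge c$ and $\alpha_1=o(1)$. The weights are then nonnegative, and $\widehat F_S\in[0,1]$.

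In general, put $\varrho=o(1)+d/h$, with a suitable positive deterministic $o(1)$ term. Since $|f(t')-f(t_x)|\le\omega(h)+Ld/h$, we obtain
$$\alpha_0=\frac1{f(t_x)}+O(\varrho),\qquad\alpha_1=O(\varrho),\qquad\sum|w_i|\le C(1+\varrho),\tag{19}$$
$$\sum w_iV_i^2=m_K+O(\varrho),\qquad h\sum w_iV_i=d''-d'-\alpha_0Z_0-\alpha_1Z_1 .$$

*Bias term.* If $w_i\ne0$, then $|V_i|\le2$. Taylor's formula at $t'$ gives, uniformly in $y$,
$$\sum w_iG(y|T_i)=G(y|t')+\partial_tG(y|t')(d''-d')+\frac{m_Kh^2}2\partial_t^2G(y|t')+O\big((1+\varrho)(|Z_0|+|Z_1|)+h^2\varrho\big).$$
The first two terms on the right add up to $G(y|t_x)+\partial_tG(y|t_x)d''+O(d^2)$. By (H4), (H5) and dominated convergence,
$$G(y|t_x)=F(y|t_x)+B_H(y)h_H^2+o(h_H^2),$$
$$\partial_tG(y|t_x)=\partial_tF(y|t_x)+o(1),\qquad\partial_t^2G(y|t')=\partial_t^2F(y|t_x)+O(\varrho).$$
Hence $\sum w_iG(y|T_i)$ differs from $F(y|t_x)+B_Kh^2+B_Hh_H^2+\partial_tF(y|t_x)d''$ by at most
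$$C\big((1+\varrho)(|Z_0|+|Z_1|)+h^2\varrho+d^2\big)+o(1)(d+h_H^2).$$
We have $\|\varrho\|_{L^4}\le o(1)+C\nu_n/h$. By (18) and $nh^3\to\infty$, the last display has $L^2$ norm at most $o(1)(r_n+\nu_n)+C\nu_n^2$.

Assumption (H4)(iii) is used only in this step. Without it, the Taylor remainders add at most $C(h^2(1+\varrho)+h_H^2)$, whose $L^2$ norm is $O(r_n+\nu_n)$.

*Variance term.* Let $w_i^\circ=K((T_i-t_x)/h)/(Nhf(t_x))$ be the weights in $\Lambda_S$. By (16), (17) and (19),
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_i(w_i-w_i^\circ)^2\Big]\le\frac C{nh}\Big(o(1)+\frac{\nu_n}h+\frac{\nu_n^2}{h^2}\Big)=o(1)(r_n+\nu_n)^2,$$
again because $nh^3\to\infty$. Apply (A) to $\sum(w_i-w_i^\circ)\varepsilon_i(y)$, conditionally on the covariates in $S$ and on $(\delta',d',\delta'')$. Together with the bias bound, this proves the lemma. ∎

**Proof of Lemma 5.** We use Theorem 19.28 of [24] on classes of functions changing with $n$. For suitably measurable classes indexed by a totally bounded semimetric space, it gives a tight Gaussian limit under four conditions:

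- the envelopes are bounded in $L^2$ and satisfy Lindeberg's condition;
- the uniform entropy integrals over $(0,\delta_n)$ tend to zero whenever $\delta_n\to0$;
- the $L^2$ increments over distances $\delta_n\to0$ tend uniformly to zero;
- the covariances converge.

Take the functions $h^{-1/2}K((T-t_x)/h)\,\varepsilon(y)$, $y\in\mathbb R$, with the semimetric $|F(y|t_x)-F(y'|t_x)|$. Right-continuity in $y$ gives measurability. The envelope $h^{-1/2}K((T-t_x)/h)$ has bounded second moment and is uniformly $o(\sqrt n)$. The class consists of differences of two families that are monotone in $y$, hence VC-subgraph of index at most two, and this gives the entropy condition. The last two conditions follow from (6), which also identifies the limit. ∎

**Proof of Theorem 2.** Here $r_n^2=O(1/(nh))$. By (1) and (5), $\sqrt{nh}\,\sup_y|\widetilde F(y,x)-\Lambda(y)|\to0$ in probability. The result follows from Lemma 5 and Slutsky's lemma. ∎

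**Proof of Corollary 1.** The vectors $z_i=(I+n\Gamma)^{-1/2}(X_i-\mu)$ satisfy the conditions of (B). Their mean $\bar z$ satisfies $n\mathbb E\|\bar z\|^2\le Cn^{p-1}$. So, with probability tending to one,
$$\tfrac12(I+n\Gamma)\le I+n\Gamma_n\le2(I+n\Gamma).$$
On this event $\hat\kappa_n$ is within a factor $2$ of $\kappa_n(x-\bar X)$. Moreover,
$$b_n\big|\kappa_n(x-\bar X)^{1/2}-\kappa_n^{1/2}\big|\le b_n\|\bar z\|=o_P(n^{-1/2}).$$
Since $\kappa_n\to0$, (17) gives $N_K/(nh)\to f(t_x)$ in probability. This proves the statement on the width.

By (1) and (5),
$$\sup_y|\widetilde F(y,x)-\Lambda(y)|=O_P(\kappa_n^{1/2})+o_P\big((nh)^{-1/2}\big).$$
As $b_n\to\infty$, with probability tending to one this is at most $b_n\hat\kappa_n^{1/2}+o_P((nh)^{-1/2})$. The bias is negligible and $F(\cdot|t_x)$ is continuous, so Lemma 5 gives
$$\sqrt{N_K/v_K}\,\sup_y|\Lambda(y)-F(y|t_x)|\xrightarrow{D}\sup|\mathbb B| .$$
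The coverage bound follows. If $b_n^2nh\kappa_n\to0$, both $b_n\hat\kappa_n^{1/2}$ and $\sup_y|\widetilde F-\Lambda|$ are $o_P((nh)^{-1/2})$, so the coverage tends to $1-\alpha$. ∎

**Proof of Theorem 3.** Sufficiency in (a) and the upper bound in (b) follow from (1) and (3), which are uniform over the model. Below, constants may depend on the objects in (H7).

*Perturbation of the index.* Suppose $\kappa_n>0$, and let $u=\kappa_n^{-1/2}(I+n\Gamma)^{-1}(x-\mu)$. Then $\|u\|_n=1$ and $\langle u,x-\mu\rangle=\kappa_n^{1/2}$. For small $s\ge0$, put $\theta_s=(\theta_0+su)/\|\theta_0+su\|_\Gamma$. The denominator is $1+O(sn^{-1/2})$, so
$$\|\theta_s-\theta_0\|_n\le Cs,\qquad d_s:=\langle\theta_s-\theta_0,x-\mu\rangle=s\kappa_n^{1/2}+O(sn^{-1/2}).\tag{20}$$

Let $\mathbb P_s$ be the law of the sample under $(\theta_s,F_0)$. By (H7)(iii), the squared Hellinger distance between $\mathbb P_s$ and $\mathbb P_0$ is at most $nL^2\|\theta_s-\theta_0\|_\Gamma^2\le Cs^2$. Choose a constant $s_0>0$ such that, for all $s\le s_0$, we have $\theta_s\in\Theta$ and the total variation distance between $\mathbb P_s$ and $\mathbb P_0$ is at most $1/2$.

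*Necessity in (a).* Suppose that $\kappa_n^{1/2}\ge cr_n$ along a subsequence, and that estimators $\check F_n$ as in (a) exist. Take $s=s_0cr_n\kappa_n^{-1/2}\le s_0$. Since $\sqrt n\,r_n\to\infty$, (20) gives $d_s\sim s_0cr_n$.

Under $\mathbb P_0$, apply Lemma 4 to the whole sample with $\delta'=\delta''=\theta_s-\theta_0$, $d'=d''=d_s$ and $\nu_n=r_n$. With (5), it gives
$$\frac{\widehat F(\theta_s,y,x)-\widehat F(\theta_0,y,x)}{r_n}\longrightarrow c_1:=s_0c\,\partial_tF_0(y|\langle\theta_0,x-\mu\rangle)\ne0$$
in $\mathbb P_0$-probability.

Consider the event $\{|\check F_n-\widehat F(\theta_s,y,x)|\le|c_1|r_n/2\}$. Under $\mathbb P_0$ we have $\check F_n-\widehat F(\theta_0,y,x)=o_P(r_n)$, so its $\mathbb P_0$-probability tends to $0$. By assumption its $\mathbb P_s$-probability tends to $1$. This contradicts the total variation bound.

*Lower bound in (b).* We use Le Cam's two-point inequality [23, Chapter 2]: if two sample laws are at total variation distance at most $1/2$ and their targets differ by $b$, the minimax quadratic risk is at least $b^2/16$.

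If $\kappa_n\ge n^{-4/5}$, compare $(\theta_0,F_0)$ with $(\theta_{s_0},F_0)$. Decrease $s_0$ if necessary, so that $\partial_tF_0(y|\cdot)$ stays away from zero between the two index values. By (20), the targets differ by at least $c\kappa_n^{1/2}$.

If $\kappa_n<n^{-4/5}$, keep $\theta_0$, and put $t_0=\langle\theta_0,x-\mu\rangle$ and $a=n^{-1/5}$. Compare $F_0$ with
$$F_1(\cdot|t)=F_0\big(\cdot\,\big|\,t+\epsilon a^2\psi((t-t_0)/a)\big),$$
where $\psi$ is smooth, supported in $[-1,1]$, and $\psi(0)=1$. For a small fixed $\epsilon>0$, (H7)(ii) shows that $(\theta_0,F_1)\in\mathcal P$. By (H3) and (H7)(iii), the squared Hellinger distance between the two sample laws is at most $Cn\epsilon^2a^5=C\epsilon^2$. The targets differ by at least $c\epsilon n^{-2/5}$.

In both cases the minimax risk is at least $c(n^{-4/5}+\kappa_n)$. ∎
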